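\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\OO}{\mathcal{O}}

\title{On Convergence and Nonconvergence of Fully Discrete Approximations to Infinite Horizon Differential Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we ask which smooth Markovian Nash equilibria with a stable steady state are limits of exact solutions of the fully discrete semi-Lagrangian scheme. We consider scalar controls, pure strategies and piecewise affine interpolation under a CFL condition. With one state variable and a nonsingular Hamilton--Jacobi system, it is necessary that every value function have a nonpositive second derivative at the steady state. If these derivatives are negative and the steady state is unique, then discrete equilibria exist that are uniformly Lipschitz and converge with first order. With two state variables there are further obstructions. On unstructured meshes, an equilibrium satisfying an open coupling condition is never a limit of uniformly Lipschitz discrete equilibria. On a uniform mesh, for a class of two-player games with positive spillovers, an arbitrarily small random smooth change of the payoffs preserves the equilibrium but almost surely leaves the scheme with no solution near it for all small mesh sizes. Both results apply to a standard transboundary pollution game.
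\end{abstract}

\section{Introduction}

Markovian Nash equilibria of differential games are described by systems of Hamilton--Jacobi--Bellman equations that can rarely be solved explicitly \cite{Dockner}. A natural way to compute them is the semi-Lagrangian method, in which one discretizes time, interpolates the value functions on a mesh, and solves the Bellman equations of the resulting game \cite{CCF}, \cite{FM}. In optimal control and in zero-sum games the method converges, because it is monotone and the limit equation has a comparison principle \cite{Bardi}, \cite{BS}. Neither property is available for Nash equilibria.

De Frutos, Gat\'on and Novo \cite{FGN} showed that a fully discrete equilibrium is an $\epsilon$-Nash equilibrium of the differential game, with $\epsilon$ depending on the time step $h$, the mesh size $k$ and the Lipschitz constant $L_d$ of the discrete strategies. Their analysis takes as given that discrete equilibria exist and that $L_d$ stays under control. Cacace, Cristiani and Falcone \cite{CCF} studied a scheme of the same type experimentally, and observed convergence in some tests and persistent oscillations in a planar one. Kushner \cite{Kushner} related equilibrium values of stochastic differential games to approximate equilibria of Markov chain games. Averboukh \cite{Averboukh} used stochastic approximating games to construct approximate equilibria with memory and a public signal. For the continuous problem, instabilities are known from \cite{Bressan}, \cite{BW}, and continua of equilibria from \cite{TM}, \cite{DL}. To our knowledge, it has remained open when the exact solutions of the scheme can approximate a given Markovian equilibrium, and when $L_d$ can stay bounded.

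We address both questions for smooth equilibria with a stable steady state $x^*$, assuming scalar controls and a CFL condition. In dimension one we obtain a criterion that is sharp except for a borderline case. If the Hamilton--Jacobi system is nonsingular and $x^*$ is the only steady state, then $V_i''(x^*)\le0$ for all players is necessary for convergence and $V_i''(x^*)<0$ is sufficient, with first order and bounded $L_d$. It follows that the scheme has a continuum of limits in the Lanchester game of \cite{FGN} with small discount rate. It also misses the affine equilibrium of a simple linear-quadratic game on every sequence of meshes.

In dimension two we prove two negative results. Under a coupling condition, convergence on unstructured meshes forces $L_d\to\infty$. On a uniform mesh we treat two-player games in which each player controls one coordinate at a quadratic cost and the closed-loop spillovers are positive. After an arbitrarily small random smooth perturbation of the payoffs, almost surely no discrete equilibrium lies near the continuous one on fine meshes. These statements concern the solutions of the discrete system, so they hold whatever iteration is used to solve it.

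The paper is organized as follows. Section 2 contains the setting. Sections 3 and 4 treat one and two state variables. Section 5 applies the results to three games, and Section 6 has some concluding remarks.

\section{Model problem and preliminaries}

There are $N\ge2$ players. Player $i$ chooses $u_i$ in a compact interval $\mathbb U_i$ in order to maximize
\[
\int_0^\infty f_i(x,u_i,u_{-i})e^{-\rho t}\,dt,\qquad \dot x=g(x,u_i,u_{-i}),\quad x(0)=x_0,
\]
where $\rho>0$ and $u_{-i}$ collects the controls of the others. The state lies in a bounded polyhedron $\overline\Omega\subset\R^n$, and $f_i$, $g$ are Lipschitz continuous.

Take a triangulation of $\overline\Omega$ with mesh size $k$, a time step $h<1/\rho$, and $\beta_h=1-\rho h$. We assume the following condition throughout:
\begin{enumerate}
\item[CFL] For every node $y$ and every $u$, the point $y+hg(y,u)$ lies in a simplex that has $y$ as a vertex.
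\end{enumerate}
It holds if $\Omega$ is convex, these points belong to $\overline\Omega$, and $h\max|g|$ is less than every altitude of every simplex. Limits are taken along sequences with $h,k\to0$.

\begin{definition}
A \emph{discrete equilibrium} \cite{FGN} consists of continuous piecewise affine functions $V_{i,h,k}$, $\phi_i^{h,k}$, $i=1,\dots,N$, such that at every node $y$
\[
V_{i,h,k}(y)=\max_{u_i\in\mathbb U_i}\Bigl\{hf_i\bigl(y,u_i,\phi^{h,k}_{-i}(y)\bigr)+\beta_hV_{i,h,k}\bigl(y+hg(y,u_i,\phi^{h,k}_{-i}(y))\bigr)\Bigr\}
\]
and $\phi_i^{h,k}(y)$ is a maximizer. We denote by $L_d$ the largest quotient $|\phi_i^{h,k}(y)-\phi_i^{h,k}(y')|/|y-y'|$ over all players and all pairs of nodes.
\end{definition}

We call $g(y,\phi^{h,k}(y))$ the \emph{velocity} at $y$. Put $U_i=\beta_hV_{i,h,k}$ and $\rho_h=\rho/\beta_h$, and let $\partial U_i(y;v)$ be the one-sided derivative of $U_i$ along the vector $v$. By CFL, the discrete equations are equivalent to
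\begin{equation}\label{scheme}
\rho_hU_i(y)=\max_{u_i\in\mathbb U_i}\Bigl\{f_i\bigl(y,u_i,\phi^{h,k}_{-i}(y)\bigr)+\partial U_i\bigl(y;g(y,u_i,\phi^{h,k}_{-i}(y))\bigr)\Bigr\}.
\end{equation}

\begin{definition}
Let $\mathbb V$ be $\overline\Omega$ or a closed ball in $\Omega$. A pair $(V,\phi)$ with $V\in C^2(\mathbb V;\R^N)$ is a \emph{smooth equilibrium} on $\mathbb V$ if the following hold.
\begin{enumerate}
\item[H1] On a neighbourhood of the graph of $\nabla V$ in $\mathbb V\times(\R^n)^N$ there is a map $\hat u(x,p)$ such that $\hat u_i$ is the unique maximizer over $\mathbb U_i$ of $f_i(x,u_i,\hat u_{-i})+p_i\cdot g(x,u_i,\hat u_{-i})$. The functions
\[
\hat u,\qquad G(x,p)=g(x,\hat u),\qquad H_i(x,p)=f_i(x,\hat u)+p_i\cdot g(x,\hat u)
\]
are of class $C^2$.
\item[H2] $\rho V=H(x,\nabla V)$ and $\phi=\hat u(x,\nabla V)$ on $\mathbb V$.
\item[H3] The field $\gamma(x)=g(x,\phi(x))$ vanishes at an interior point $x^*$, and the eigenvalues of $J=D\gamma(x^*)$ have negative real parts. Each $\phi_i(x^*)$ is interior to $\mathbb U_i$. Near $(x^*,\phi(x^*))$ the functions $f_i$, $g$ are $C^2$ and $\partial_{u_i}g\ne0$.
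\end{enumerate}
\end{definition}

If $\mathbb V=\overline\Omega$, then $\phi$ is a Markovian Nash equilibrium with value functions $V_i$ by the usual verification theorem \cite[Theorem 4.1]{Dockner}. Our negative results only need H1--H3 near $x^*$.

\begin{proposition}\label{foc}
For $(x,u,p)$ near $(x^*,\phi(x^*),\nabla V(x^*))$, the conditions
\begin{equation}\label{FOC}
\partial_{u_i}f_i(x,u)+p_i\cdot\partial_{u_i}g(x,u)=0,\qquad i=1,\dots,N,
\end{equation}
hold if and only if $u=\hat u(x,p)$. Moreover, $D_p\hat u$ has rank $N$ there.
\end{proposition}

\begin{proof}
Being an interior maximizer, $\hat u$ satisfies \eqref{FOC}. Let $S$ be the Jacobian of \eqref{FOC} with respect to $u$. Differentiation in $p$ gives $S\,D_p\hat u\,[q]=-(q_i\cdot\partial_{u_i}g)_{i=1}^N$. As $q$ varies, the right-hand side covers $\R^N$. Hence $S$ is invertible and $D_p\hat u$ is onto, and the implicit function theorem gives local uniqueness.
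\end{proof}

\section{One-dimensional approximation analysis}

Let $n=1$, with nodes $x_0<x_1<\cdots$ and velocities $\gamma_j$. No regularity of the mesh is needed. Inequalities between vectors are componentwise. Where the $N\times N$ matrix $H_p$ is invertible, we differentiate H2, as in \cite{BP}, and find that $P=V'$ solves
\begin{equation}\label{ode}
P'=F(x,P):=H_p(x,P)^{-1}\bigl(\rho P-H_x(x,P)\bigr).
\end{equation}
For a single player $H_p=\gamma$ vanishes at $x^*$, so the situation studied here only occurs in games.

\begin{theorem}\label{necessary}
Let $(V,\phi)$ be a smooth equilibrium with $H_p(x^*,V'(x^*))$ invertible. If a sequence of discrete equilibria satisfies $\phi^{h,k}\to\phi$ uniformly near $x^*$, then
\[
V_i''(x^*)\le0,\qquad i=1,\dots,N.
\]
\end{theorem}

\begin{proof}
Fix a small interval around $x^*$ in which $\gamma$ has no other zero. Let $x_j$ be the first node in it with $\gamma_j\le0$. By uniform convergence this node exists, $x_j\to x^*$, and $\gamma_{j-1}>0$. Let $\Delta=x_j-x_{j-1}$, and let $p\in\R^N$ be the slope of $U$ on $[x_{j-1},x_j]$.

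At $x_{j-1}$, the expression maximized in \eqref{scheme} equals $f_i+p_ig$ for controls near the equilibrium ones, so \eqref{FOC} holds. Since $\partial_{u_i}g\ne0$, we get $p\to V'(x^*)$, and Proposition \ref{foc} gives $\rho_hU(x_{j-1})=H(x_{j-1},p)$.

Define $q_i=-\partial_{u_i}f_i/\partial_{u_i}g$, evaluated at $(x_j,\phi^{h,k}(x_j))$. Then $q\to V'(x^*)$ and $\phi^{h,k}(x_j)=\hat u(x_j,q)$. Player $i$ can lower the velocity at $x_j$ slightly. Along this deviation the maximized expression is $f_i+p_ig$, and its initial derivative with respect to the velocity is $p_i-q_i$. Hence $q\le p$. If $\gamma_j<0$, the same expression applies to small increases of the velocity, and $q=p$. In either case $p\gamma_j=q\gamma_j$, so that $\rho_hU(x_j)=H(x_j,q)$.

Subtracting the equations at the two nodes, we obtain
\[
\rho_hp\,\Delta=\overline H_x\,\Delta+\overline H_p\,(q-p),
\]
where the bars denote averages over the segment from $(x_{j-1},p)$ to $(x_j,q)$. Therefore $0\ge(q-p)/\Delta\to F(x^*,V'(x^*))=V''(x^*)$.
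\end{proof}

\begin{remark}
If $L_d$ is bounded, Theorem \ref{necessary} holds for arbitrary $h,k\to0$, without CFL. Indeed, $\gamma_{j-1}>0\ge\gamma_j$ then implies that both velocities are $\OO(\Delta)$. For small $h$, all the controls used in the proof therefore lead to points of $[x_{j-1},x_j]$.
\end{remark}

The next theorem is a converse. It supplies the existence and the Lipschitz bound on which the estimates of \cite{FGN} rest.

\begin{theorem}\label{sufficient}
Let $(V,\phi)$ be a smooth equilibrium on $\overline\Omega$. Assume that $x^*$ is the only zero of $\gamma$, that $H_p(x,V'(x))$ is invertible on $\overline\Omega$, and that $V_i''(x^*)<0$ for all $i$. Then there is $C>0$ such that, for all sufficiently small $h$ and $k$, there is a discrete equilibrium with
\[
\|V_{h,k}-V\|_\infty+\|\phi^{h,k}-\phi\|_\infty\le C(h+k),\qquad L_d\le C.
\]
\end{theorem}

\begin{proof}
Let $x_{j_0}$ be a node nearest to $x^*$. By Proposition \ref{foc}, $G_p=D_ug\,D_p\hat u\ne0$ at $(x^*,V'(x^*))$. We can therefore choose $P_{j_0}=V'(x_{j_0})+\OO(k)$ with $G(x_{j_0},P_{j_0})=0$.

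For $j\ne j_0$, let $j'$ be the neighbouring index on the side of $j_0$, and put $\Delta_j=x_j-x_{j'}$. Moving away from $j_0$, define $P_j$ by
\begin{equation}\label{march}
H(x_j,P_j)-H(x_{j'},P_{j'})=\rho_h\Delta_jP_j .
\end{equation}
As long as $P_{j'}$ stays within a fixed small distance of $V'(x_{j'})$, the inverse function theorem gives a solution $P_j=P_{j'}+\OO(|\Delta_j|)$. Taylor's formula then gives
\[
P_j=P_{j'}+\Delta_j\bigl(F(x_{j'},P_{j'})+\OO(h+k)\bigr).
\]
This is a consistent one-step method for \eqref{ode}, and $F$ is $C^1$. By the discrete Gronwall lemma the construction reaches both endpoints, and
\begin{equation}\label{est}
P_j=V'(x_j)+\OO(h+k),\qquad \frac{P_j-P_{j'}}{\Delta_j}=V''(x_j)+\OO(h+k).
\end{equation}
Set $U(x_j)=H(x_j,P_j)/\rho_h$ and $\phi^{h,k}(x_j)=\hat u(x_j,P_j)$. The stated bounds follow from \eqref{est}. It remains to verify \eqref{scheme}.

The velocities $\gamma_j=G(x_j,P_j)$ satisfy
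\[
\gamma_{j_0}=0,\qquad \gamma_j=\gamma(x_j)+\OO(h+k),\qquad \frac{\gamma_j-\gamma_{j'}}{\Delta_j}=\gamma'(x_j)+\OO(h+k).
\]
Choose $\delta>0$ such that $\gamma'<0$ and $V''<0$ on $[x^*-2\delta,x^*+2\delta]$. We use the third relation inside this interval and the second outside. They show that $\gamma_j>0$ for $j<j_0$ and $\gamma_j<0$ for $j>j_0$. By \eqref{march}, the slope of $U$ between $x_j$ and $x_{j'}$ is $P_j$. Hence $\partial U(x_j;v)=P_jv$ whenever $v$ is zero or has the sign of $\gamma_j$.

If $|x_j-x^*|\le\delta$, then $P_{j-1}>P_j>P_{j+1}$ by \eqref{est}. The slope of $U$ to the left of $x_j$ is $P_{j-1}$ or $P_j$, and the slope to the right is $P_j$ or $P_{j+1}$. Thus $\partial U(x_j;v)\le P_jv$ for all $v$, with equality at $v=\gamma_j$. Now \eqref{scheme} follows from H1.

If $|x_j-x^*|>\delta$, then H1 excludes all deviations except those that reverse the velocity. For small $h+k$, a reversing deviation puts $(x_j,u_i)$ in the compact set
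\[
\bigl\{(x,u_i):\ |x-x^*|\ge\delta,\ \ g(x,u_i,\phi_{-i}(x))/\gamma(x)\le1/2\bigr\},
\]
which does not meet the graph of $\phi_i$. By uniqueness of the maximizer, such a deviation lowers $f_i+(P_j)_i\,g$ by at least a fixed $c>0$. The two slopes at $x_j$ differ by only $\OO(k)$, so the deviation is not profitable.
\end{proof}

\begin{remark}
Every solution $P$ of \eqref{ode} close to $V'$ defines another smooth equilibrium, with values $H(x,P)/\rho$, and it also satisfies the hypotheses of Theorem \ref{sufficient}. So whenever that theorem applies, the scheme has an $N$-parameter family of limits.
\end{remark}

\section{Two-dimensional case}

Let $n=2$. We write $p_{il}$ for the $l$-th component of $p_i$.

\subsection{Unstructured meshes}

By a \emph{pair} we mean two triangles on opposite sides of a common edge, considered up to translations and dilations.

\begin{definition}
A sequence of triangulations is \emph{unstructured} near $x^*$ if there is an open set $\mathcal P$ of pairs with two properties. Every direction occurs as the common edge of a member of $\mathcal P$. For every $x$ in a neighbourhood of $x^*$, every member of $\mathcal P$ is the limit of mesh pairs, one from each triangulation, that shrink to $x$.
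\end{definition}

\begin{remark}
Regular, quasi-uniform meshes can be unstructured. Take the equilateral lattice of side $1/m$, and move the nodes independently and uniformly within discs of radius $1/(3m)$. Since $2/3<\sqrt3/2$, the triangles stay uniformly nondegenerate. Since $\arcsin(2/3)>\pi/6$, the edges can take every direction. Let $\mathcal P$ be the set of pairs that can occur. The probability that a given ball contains no pair from a given nonempty open subset of $\mathcal P$ is $\OO(e^{-cm^2})$. By the Borel--Cantelli lemma, applied to countable bases, the sequence is almost surely unstructured.
\end{remark}

Define an $N\times N$ matrix and an $N\times2$ matrix by
\[
\mathcal A(x,\xi)_{ij}=\xi\cdot\nabla_{p_j}H_i(x,\nabla V(x)),\qquad
\mathcal E(x)=\rho\nabla V(x)-H_x(x,\nabla V(x)).
\]

\begin{theorem}\label{unstructured}
Let $(V,\phi)$ be a smooth equilibrium. Assume that $\det\mathcal A(x^*,\cdot)$ has a simple zero $\xi^*$ on the unit circle, and that $\lambda^T\mathcal E(x^*)\ne0$ for a left null vector $\lambda$ of $\mathcal A(x^*,\xi^*)$. Let the triangulations be unstructured near $x^*$. If discrete equilibria satisfy $(V_{h,k},\phi^{h,k})\to(V,\phi)$ uniformly near $x^*$, then $L_d\to\infty$.
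\end{theorem}

\begin{proof}
Choose in $\mathcal P$ a pair $T_0=y_0y_1y_2$, $T_1=y_1y_2y_3$ whose common edge is normal to $\xi^*$ and whose union is not a parallelogram. Consider the half-plane of directions that cross this edge from $T_0$ to $T_1$. It is divided into three angles: those of $T_1$ at $y_1$ and at $y_2$, and the opposite of the angle of $T_1$ at $y_3$. So the open angle of $T_0$ at $y_0$ meets one of the first two unless it is contained in the third. The same holds with the triangles exchanged, and the two inclusions hold together only for a parallelogram. After relabelling, there is therefore a vector $v$ pointing strictly into $T_0$ at $y_0$ and strictly into $T_1$ at $y_1$. We may take $v$ not parallel to any $\partial_{u_i}g(x^*,\phi(x^*))$.

Fix $\bar x=x^*+tJ^{-1}v$ with $t>0$ small, so that $\gamma(\bar x)=tv+o(t)$. At a simple zero the matrix $\mathcal A$ has rank $N-1$, so the zero and its left kernel vary continuously with $x$. We obtain $\xi$ near $\xi^*$ and a new $\lambda$ with $\lambda^T\mathcal A(\bar x,\xi)=0$ and $\lambda^T\mathcal E(\bar x)\ne0$. Rotate the pair slightly and move $y_0$ slightly, staying in $\mathcal P$, so that the common edge is normal to $\xi$ and
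\begin{equation}\label{nonzero}
\lambda^T\mathcal E(\bar x)\,d\ne0,\qquad d=\frac{y_0-y_1}{|y_0-y_1|}.
\end{equation}
For small $t$, the vector $\gamma(\bar x)$ still points strictly into both triangles and is not parallel to any $\partial_{u_i}g(\bar x,\phi(\bar x))$.

From now on $T_0,T_1$ denote mesh triangles that shrink to $\bar x$ and converge to this pair. Let $\ell=|y_0-y_1|$ and let $P^l$ be the gradient of $U$ on $T_l$. The velocity at $y_l$ tends to $\gamma(\bar x)$, so it eventually points strictly into $T_l$. Thus \eqref{scheme} gives, at $(y_l,\phi^{h,k}(y_l))$,
\begin{equation}\label{two}
P^l_i\cdot\partial_{u_i}g=-\partial_{u_i}f_i,\qquad P_i^l\cdot g=\rho_hU_i(y_l)-f_i,\qquad l=0,1.
\end{equation}
The limit of this linear system is nonsingular and is solved by $\nabla V_i(\bar x)$. Hence $P^l\to\nabla V(\bar x)$, and $\rho_hU(y_l)=H(y_l,P^l)$ by Proposition \ref{foc}.

Since $U$ is continuous, $P_i^0-P_i^1=w_i\xi_k$, where $\xi_k\to\xi$ is the normal to the common edge. Suppose that $L_d$ is bounded along a subsequence. Subtracting the second equations in \eqref{two} gives $w_i\,\xi_k\cdot g(y_0,\phi^{h,k}(y_0))=\OO(\ell)$. As $\gamma(\bar x)$ crosses the common edge, $w=\OO(\ell)$. Therefore
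\[
\rho_hP^0(y_0-y_1)=H(y_0,P^0)-H(y_1,P^1)=H_x\,(y_0-y_1)+\mathcal A(\bar x,\xi)w+o(\ell),
\]
with $H_x$ evaluated at $(\bar x,\nabla V(\bar x))$. Multiplying by $\lambda^T/\ell$ and passing to the limit gives $\lambda^T\mathcal E(\bar x)d=0$, contrary to \eqref{nonzero}.
\end{proof}

\subsection{Uniform meshes}

On a uniform mesh all pairs are parallelograms, so the last argument does not apply. We use a counting argument instead, which excludes convergence with no assumption on $L_d$. We first prove a covering estimate by the method of Vitushkin; see \cite{YC}. It uses Milnor's bound \cite{Milnor}: a subset of $\R^q$ defined by polynomial equations of degree at most two has at most $2\cdot3^{q-1}$ connected components.

\begin{proposition}\label{cover}
Let $\Sigma\subset\R^q$ be a $d$-dimensional submanifold defined by polynomial equations of degree at most two. Let $\pi:\R^q\to\R^{q'}$ be linear and let $0<\varepsilon\le1$. The part of $\pi(\Sigma)$ in a given unit cube is covered by at most $3^q2^{q'}(8/\varepsilon)^d$ closed cubes of side $\varepsilon$.
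\end{proposition}

\begin{proof}
The projection of $\pi(\Sigma)$ on any $d+1$ coordinates has measure zero. We can therefore translate the grid of side $\varepsilon$ so that $\pi(\Sigma)$ meets no face of codimension greater than $d$. For each grid cube that meets the part to be covered, choose a face $E$ of least dimension that meets $\pi(\Sigma)$, and let $L$ be its affine hull. The relative boundary of $E$ misses $\pi(\Sigma)$. So some component of $\Sigma\cap\pi^{-1}(L)$ is mapped into the relative interior of $E$. By Milnor's bound, at most $3^q$ chosen faces have the same $L$. There are at most $2^{q'}(4/\varepsilon)^d$ possible $L$, and each chosen face belongs to at most $2^d$ cubes.
\end{proof}

Consider two-player games of the form
\begin{equation}\label{class}
\dot x_i=a_i(x)+u_i,\qquad f_i=r_i(x)-u_i^2/2,\qquad i=1,2.
\end{equation}
Let $(V,\phi)$ be a smooth equilibrium on a ball $\mathbb V$ centred at $x^*$, where $a$, $r$, $V$ are $C^\infty$ and $\phi$ takes interior values. Then $\hat u_i=p_{ii}$ and
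\begin{equation}\label{ham}
H_1=r_1+a\cdot p_1+\tfrac12p_{11}^2+p_{12}p_{22},\qquad
H_2=r_2+a\cdot p_2+\tfrac12p_{22}^2+p_{21}p_{11}.
\end{equation}
Let $\mathcal T_m$ be triangulations that in $\mathbb V$ have nodes $k\mathbb Z^2$, $k=1/m$, and edges parallel to $e_1$, $e_2$ and $e_1-e_2$. Fix time steps $h=h_m\to0$ satisfying CFL.

We perturb the game at random, in the spirit of prevalence \cite{HSY}. Let $\chi$ be smooth, supported in the disc of radius $1/2$, and equal to $1$ near $0$. Let $\zeta_{m,y}$ be independent and uniform in $[-1,1]^2$. For $\theta>0$ put
\begin{equation}\label{random}
\begin{split}
Z(x)&=\theta\sum_{m\ge m_0}e^{-\sqrt m}\sum_y\zeta_{m,y}\,\chi(m(x-y)),\\
s&=\rho Z-H(x,\nabla V+\nabla Z)+H(x,\nabla V).
\end{split}
\end{equation}
Here $y$ runs over the points of $m^{-1}\mathbb Z^2$ in the ball concentric with $\mathbb V$ of half its radius, and $m_0$ is so large that the supports lie in a compact subset of the interior of $\mathbb V$. Every $C^j$ norm of $Z$ and of $s$ is $\OO(\theta)$, uniformly in $\zeta$. For small $\theta$, the \emph{perturbed game}, with $r+s$ in place of $r$, has the smooth equilibrium with values $V+Z$ and strategies $\phi^Z_i=\phi_i+\partial_iZ_i$.

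\begin{theorem}\label{uniform}
In this setting, assume that
\begin{equation}\label{spill}
J_{12}>0,\qquad J_{21}>0,\qquad \partial_2V_1(x^*)\,\partial_1V_2(x^*)\ne0.
\end{equation}
There is $\eta>0$ such that, for each sufficiently small $\theta>0$, the following holds with probability one. For all sufficiently large $m$, the perturbed game has no discrete equilibrium on $\mathcal T_m$ with $|\phi^{h,k}-\phi^Z|\le\eta$ at all nodes in $\mathbb V$.
\end{theorem}

\begin{proof}
We translate $x^*$ to the origin and use the maximum norm. We shall fix a small $\kappa>0$, then $R>0$ small depending on $\kappa$, and put $\eta=R^3$. Then $\theta$ is taken so small that $|s|,|\nabla Z|\le\eta$, and $m$ is taken large. The constants $c,C>0$ and the implied constants do not depend on $\kappa,R,\theta,m$.

Call a discrete equilibrium \emph{close} if $|\phi^{h,k}-\phi|\le2\eta$ at the nodes in $\mathbb V$. It suffices to exclude close equilibria. Their velocities satisfy
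\begin{equation}\label{vel}
v=Jy+\OO(R^2)\qquad\text{at nodes with }|y|\le CR.
\end{equation}
The vector $v$ is a positive combination of at most two adjacent edge vectors at $y$. We call the other ends of these edges the \emph{successors} of $y$. If $v_1+v_2<0$, there are five types of node, with successors $y+ke$ for the following vectors $e$:
\[
\begin{array}{c|c|c|c|c}
v_1>0&v_1=0&v_1,v_2<0&v_2=0&v_2>0\\ \hline
-e_2,\ e_1-e_2&-e_2&-e_1,\ -e_2&-e_1&-e_1,\ e_2-e_1
\end{array}
\]

\emph{Step 1: sets that contain their successors.}
Since $J$ is stable and $J_{12},J_{21}>0$, its diagonal entries are negative and $-J^{-1}$ has positive entries. Put
\[
z=-RJ^{-1}(1,1)^T,\qquad B=[-z_1,z_1]\times[-z_2,z_2].
\]
On the top side of $B$ we have $(Jx)_2\le-R$. So nodes within distance $k$ of that side have $v_2<0$, and they have no higher successor. The other sides are treated in the same way. Hence successors of nodes in $B$ lie in $B$.

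Let $\ell_1(x)=(Jx)_1+\sigma(Jx)_2$ and $\ell_2(x)=(Jx)_2+\sigma(Jx)_1$, and let $K$ be the cone $\{\ell_1\le0,\ \ell_2\le0\}$. On its two boundary rays, $Jx$ is a positive multiple of $(\sigma,-1)$ and of $(-1,\sigma)$. Fix $\sigma>0$, depending only on $J$, so small that
\[
x_1,x_2\ge c|x|,\qquad (Jx)_1+(Jx)_2\le-c|x|\qquad\text{on }K,
\]
and that $\ell_1(-e_2)$, $\ell_1(e_1-e_2)$, $\ell_2(-e_1)$ and $\ell_2(e_2-e_1)$ are negative.

Let $D$ be the set of nodes in $K\cap B$ with $y_1+y_2>\kappa R$. Let $\Gamma$ be the set of those with $\kappa R-k<y_1+y_2\le\kappa R$. By \eqref{vel}, every node of $D$ is of one of the five types. Nodes of $D$ within distance $Ck$ of the ray $\ell_1=0$ have $v_1>0$, so $\ell_1$ is smaller at their successors. The symmetric statement holds at the other ray. Hence successors of nodes in $D$ lie in $D\cup\Gamma$.

\emph{Step 2: a region above $B$.}
The ray on which $Jx$ is a positive multiple of $(\sigma/2,-1)$ lies inside $K$. It leaves $B$ through the interior of the top side, because $(Jx)_1\le-R$ on the right side. Take a disc of radius $c_0R$ around the exit point, with $c_0$ depending only on $J$. For small $c_0$ and $\kappa$ this disc lies in $K$, and on it
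\[
(Jx)_1\ge cR,\qquad x_1<z_1,\qquad x_1+x_2>\kappa R.
\]
Let $y^{0,0}$ be a node in the top row of $B$ nearest to the centre of the disc. Put
\[
M=\Bigl\lfloor\frac{c_0R}{8k}\Bigr\rfloor,\qquad y^{j,t}=y^{0,0}+k(j,t),\qquad
Q=\{y^{j,t}:\ j,t\ge1,\ j+t\le2M\}.
\]
The \emph{base nodes} $y^{j,0}$, $1\le j\le2M$, belong to $D$, while $Q$ is disjoint from $B$. On $Q$ we have $cR\le v_1<-v_2\le CR$, so the successors of $y^{j,t}$ are $y^{j,t-1}$ and $y^{j+1,t-1}$. Moreover,
\begin{equation}\label{count}
\#(D\cup\Gamma)\le CM^2,\qquad \#\Gamma\le C\kappa M.
\end{equation}

Freeze the controls of a close equilibrium. Then \eqref{scheme} is a linear equation for $U_i$, which the interpolant of $V_i$ satisfies on $B\cup Q$ up to $\OO(\eta+h+k)$. The nodes of $B\cup Q$ include all their successors. Evaluating at the nodes where $U_i-V_i$ is largest and smallest, we get
\begin{equation}\label{bounded}
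|U-V|\le C\eta\le\tfrac12\qquad\text{at the nodes of }B\cup Q.
\end{equation}

At a node of $D\cup Q$ with two successors, let $P$ be the gradient of $U$ on the triangle formed by the node and its successors. The first-order conditions give $u_i=P_{ii}$, and so
\begin{equation}\label{nodal}
\rho_hU(y)=H(y,P)+s(y).
\end{equation}
Thus $P_{ii}=\partial_iV_i(y)+\OO(\eta)$. Comparing \eqref{nodal} with H2 shows that $v_2(P_{12}-\partial_2V_1(y))$ and $v_1(P_{21}-\partial_1V_2(y))$ are $\OO(\eta)$. Consequently,
\begin{equation}\label{grad}
P=\nabla V(0)+\OO(R)\qquad\text{at the nodes of }Q.
\end{equation}

\emph{Step 3: there are few possible base values.}
The terms of level $m$ in \eqref{random} have zero gradient at the nodes of $\mathcal T_m$. Condition on all other levels. The numbers $s_i(y)$ at the nodes of the half ball are then independent and uniform on intervals of length $\delta=2\rho\theta e^{-\sqrt m}$. Condition also on all these numbers except
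\[
\omega_j=s_1(y^{j,1}),\qquad j=1,\dots,M.
\]

At a node with $v_1=0$ the controls are $u_1=-a_1(y)$ and $u_2=(U_2(y)-U_2(y-ke_2))/k$, and similarly when $v_2=0$. So for each of the five types, \eqref{scheme} expresses $s(y)$ as a polynomial of degree at most two in the values of $U$ at $y$ and its successors. For each of the $5^{\#D}$ assignments of types we obtain a system
\[
\Phi(U|_{D\cup\Gamma})=s|_D,\qquad \Phi:\R^{2\#D+2\#\Gamma}\to\R^{2\#D}.
\]
By Sard's theorem, $s|_D$ is almost surely a regular value of all these maps. Each solution set is then empty or a manifold of dimension $2\#\Gamma$, and it does not depend on $\omega$.

Apply Proposition \ref{cover} with $\varepsilon=R^{3M}$, using \eqref{count} and \eqref{bounded}. For every $\omega$ and every close equilibrium, the vector in $\R^{4M}$ of values of $U$ at the base nodes lies in one of $\mathcal N$ fixed cubes of side $\varepsilon$, where
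\begin{equation}\label{entropy}
\log\mathcal N\le CM^2+C\kappa M^2\log(1/R).
\end{equation}

\emph{Step 4: each cube is compatible with few data.}
Fix one cube. Let $\mathcal S$ be the set of $\omega$ for which some close equilibrium has its base values in this cube. It is compact, since discrete equilibria are bounded and are defined by closed conditions. Take $\omega,\omega'\in\mathcal S$ with $\omega_l=\omega_l'$ for all $l>j$. Let $w^{l,t}$ be the difference of the corresponding functions $U$ at $y^{l,t}$. Since $H$ is quadratic in $p$, subtracting the equations \eqref{nodal} gives exactly
\[
\rho_hk\,w^{l,t}=A_1(w^{l+1,t-1}-w^{l,t-1})+A_2(w^{l,t}-w^{l,t-1})+k(\omega_l-\omega_l')\mathbf 1_{t=1}e_1,
\]
\[
A_1=\begin{pmatrix}v_1&0\\P_{21}&v_1\end{pmatrix},\qquad
A_2=\begin{pmatrix}v_2&P_{12}\\0&v_2\end{pmatrix}.
\]
Here $v$ and $P$ are the averages over the two equilibria at $y^{l,t}$. Put $b=v_2-\rho_hk$, so that $cR\le|b|\le CR$. Then
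\begin{equation}\label{rec}
w^{l,t}=Xw^{l,t-1}+Yw^{l+1,t-1}-\frac kb(\omega_l-\omega_l')\mathbf 1_{t=1}e_1,
\end{equation}
where the node-dependent matrices are $Y=-(A_2-\rho_hkI)^{-1}A_1$ and
\[
X=\frac1{b^2}\begin{pmatrix}b(v_1+v_2)-P_{12}P_{21}&P_{12}(b-v_1-v_2)\\ bP_{21}&b(v_1+v_2)\end{pmatrix}.
\]
By \eqref{spill} and \eqref{grad}, $|X_{11}|\ge cR^{-2}$, while the other entries of $X$ are $\OO(R^{-1})$. For small $R$, each $X$ therefore preserves the cone $\{|w_2|\le|w_1|\}$ and expands its vectors by a factor of at least $1/R$. Also $\|X\|+\|Y\|\le R^{-3}$.

Regard \eqref{rec} as a linear recursion in the columns $l\ge j$. The base differences contribute at most $R^{-3M}\varepsilon=1$ to $w^{j,M}$. The only source term is at $y^{j,1}$. It lies in the cone, so its contribution to $w^{j,M}$ has norm at least $ckR^{-M}|\omega_j-\omega_j'|$. Since $|w^{j,M}|\le1$ by \eqref{bounded},
\[
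|\omega_j-\omega_j'|\le CmR^M.
\]
Apply Fubini's theorem to the projections of $\mathcal S$ on the coordinates $(\omega_j,\dots,\omega_M)$, for $j=M,\dots,1$ in turn. It shows that $\mathcal S$ has volume at most $(CmR^M)^M$.

\emph{Step 5: conclusion.}
A close equilibrium exists with probability at most $\mathcal N\,(CmR^M/\delta)^M$. By \eqref{entropy}, the logarithm of this bound is at most
\[
-(1-C\kappa)M^2\log(1/R)+CM^2+M\log(Cm/\delta).
\]
Choose $\kappa$ with $C\kappa\le1/2$, and then $R$ so small that the first two terms add up to at most $-2M^2$. For fixed $R$ and $\theta$, the integer $M$ grows linearly in $m$, and the last term is $o(M^2)$. The probability is thus at most $e^{-M^2}$ for large $m$, and the Borel--Cantelli lemma completes the proof.
\end{proof}

\begin{remark}
Reflecting $x_2$ and $u_2$ shows that Theorem \ref{uniform} also holds when $J_{12},J_{21}<0$, on the mesh with diagonals parallel to $e_1+e_2$.
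\end{remark}

\section{Examples}

\subsection{A transboundary pollution problem}

In the first test problem of \cite{FGN}, taken from \cite{FM}, country $i$ emits $A+u_i$ and has pollution stock $x_i$. The game has the form \eqref{class} with
\[
a_i=A-(\nu+c)x_i+\nu x_{3-i},\qquad r_i=(A^2-x_i^2)/2,\qquad A,\nu,c,\rho>0.
\]
We look for its symmetric affine equilibrium, with $V_2(x_1,x_2)=V_1(x_2,x_1)$ and constant Hessian $D^2V_1=-(\alpha_{ij})$. With $b=\rho+2\nu+2c$, the quadratic terms of H2 give
\begin{gather*}
\alpha_{11}^2+b\alpha_{11}=1+2\alpha_{12}(\nu-\alpha_{12}),\qquad
(b+2\alpha_{11})\alpha_{22}=\alpha_{12}(2\nu-\alpha_{12}),\\
(b+2\alpha_{11})\alpha_{12}=\nu\alpha_{11}+(\nu-\alpha_{12})\alpha_{22}.
\end{gather*}
For $\alpha_{12}\in[0,\nu]$, the first two equations determine $\alpha_{11}>0$ and $\alpha_{22}$. In the third, the left side is the smaller one at $\alpha_{12}=0$ and the larger one at $\alpha_{12}=\nu$. So there is a solution with $\mu:=\nu-\alpha_{12}\in(0,\nu)$. It has $J_{12}=J_{21}=\mu$ and $J_{ii}=-(\nu+c+\alpha_{11})$, so $J$ is stable.

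The steady state $x^*=(z,z)$ and the gradient $(p,q)=\nabla V_1(x^*)$ solve
\[
p=cz-A,\qquad(\rho+\nu+c)p=-z+\mu q,\qquad(\rho+\nu+c+\alpha_{11})q=\nu p.
\]
This gives $z>0$, $p<0$, $q<0$, and positive emissions $cz$. Thus \eqref{spill} holds. Moreover, $\det\mathcal A(x^*,\xi)=-q^2\xi_1\xi_2$. At $\xi^*=e_1$ we have $\lambda=e_1$ and, differentiating H2, $\lambda^T\mathcal E(x^*)=-q(\alpha_{12},\alpha_{11})\ne0$.

Theorems \ref{unstructured} and \ref{uniform} therefore apply for all positive values of the parameters, provided that the steady state and its controls are interior. They are asymptotic statements about affine interpolation. They do not contradict the experiments of \cite{FGN}, which use finitely many meshes and the interpolation method of \cite{FM}.

\subsection{A Lanchester type differential game}

The second test problem of \cite{FGN} has $\overline\Omega=[0,1]$ and
\[
g=(1-x)u_1-xu_2,\qquad f_1=x-u_1^{3/2},\qquad f_2=1-x-u_2^{3/2}.
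\]
We take $\mathbb U_i=[0,\bar u]$. We start from the undiscounted equations, which are algebraic, as in the work of Case \cite{Case}.

\begin{proposition}
Let $0<b<1/3$, $b\ne1/12$. For $\bar u$ large and $\rho$ small, depending on $b$, there is a smooth equilibrium on $[0,1]$ with $x^*=1/2$ and steady-state costs $\phi_i(x^*)^{3/2}=b$. If $b<1/12$, the conclusion of Theorem \ref{sufficient} holds for it. If $b>1/12$, its strategies are not a uniform limit of discrete equilibrium strategies.
\end{proposition}

\begin{proof}
Write $P=(p,-q)$ with $p,q>0$. Then $\hat u_1=\frac49(1-x)^2p^2$ and $\hat u_2=\frac49x^2q^2$. With $w_1=(1-x)\hat u_1$ and $w_2=x\hat u_2$, we have $G=w_1-w_2$ and
\[
H_1=x+p(w_1/3-w_2),\qquad H_2=1-x+q(w_2/3-w_1),\qquad \det H_p=(w_1+w_2)^2.
\]
Solve \eqref{ode} with $p=q=3b^{1/3}$ at $x=1/2$. A direct computation at that point gives
\begin{equation}\label{lan}
V_1''=V_2''=-\frac{9}{p^2}(1-12b-\rho p),\qquad \gamma'=-\frac2p(1-3b-\rho p),
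\end{equation}
where $V''$ stands for $P'$. We claim that for $\rho=0$ the solution exists on $[0,1]$ with $p,q>0$, and that $\gamma$ has no other zero. By continuous dependence the same then holds for small $\rho>0$. The result follows from \eqref{lan} and Theorems \ref{necessary} and \ref{sufficient}, with $V=H(x,P)/\rho$.

By symmetry it suffices to consider $x=1/2-t$ with $t>0$. For $\rho=0$ the function $H$ is conserved, so
\[
p(w_2-w_1/3)=b-t,\qquad q(w_1-w_2/3)=b+t.
\]
At a zero of $\gamma$ we would have $(b-t)/(b+t)=p/q=(x/(1-x))^{3/2}$. This means $t<b$ and $\operatorname{artanh}(t/b)=\frac32\operatorname{artanh}(2t)$, which is impossible because $1/b>3$ and $\operatorname{artanh}$ is convex on $[0,1)$. Thus $w_1>w_2$ as long as the solution exists, and the second identity bounds $qp^2$ above and below.

If $p\to\infty$ along a sequence, then $q\to0$ and the first identity fails. If $p\to0$, then $q\to\infty$ and $w_2\to0$, which forces $x\to0$. But the first identity gives $x\to1/2-b>0$. So $(p,q)$ stays in a compact subset of $(0,\infty)^2$, and the claim follows.
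\end{proof}

\subsection{A scalar linear-quadratic game}

Let $\overline\Omega=[0,2]$, $\mathbb U_i=[0,4]$, $\rho=1$, and
\[
g=-4x+u_1+u_2,\qquad f_i=r(x)-u_i^2/2,\qquad r(x)=3x^2+2x.
\]
The dynamics leave $\overline\Omega$ invariant. The game has the affine equilibrium $\phi_i=x+1$, with $V_i=(x^2+2x+3)/2$ and $x^*=1$. Since $V_i''=1$ and $\det H_p(x^*,V'(x^*))=-4$, Theorem \ref{necessary} excludes convergence of the strategies. The values cannot converge either.

\begin{proposition}
In this game no sequence of discrete equilibria satisfies $V_{h,k}\to V$ uniformly.
\end{proposition}

\begin{proof}
Suppose that one does. Let $x_j$ be the first node with $\gamma_j\le0$, and let $u$ be the controls there. If $j=0$, then $u=0$ and $V_{i,h,k}(0)=0\ne V_i(0)$, so eventually $j\ge1$. Let $\Delta=x_j-x_{j-1}$ and let $p$ be the slope of $U$ on that cell. The controls $u'$ at $x_{j-1}$ are the projection of $p$ on $[0,4]^2$.

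If $\gamma_j<0$, then also $u=u'$, and $\gamma_{j-1}=\gamma_j+4\Delta$. So $\gamma_j=\OO(k)$, and subtracting the equations at the two nodes shows that $p$ is bounded. Whether or not $\gamma_j=0$, we therefore have
\[
u_1+u_2=4x_j+\OO(k),\qquad V_{i,h,k}(x_j)=r(x_j)-u_i^2/2+\OO(k).
\]
At any limit point $(x,u)$ this gives $u_1=u_2=2x$ and $x^2+2x-3=0$. Hence $x_j\to1$ and $u\to(2,2)$.

As in the proof of Theorem \ref{necessary}, $p\ge u$, and so $u'\ge u$. If player $i$ plays $u_i$ at $x_{j-1}$, the velocity is at least $\gamma_j+4\Delta>0$. Therefore
\begin{align*}
\rho_hU_i(x_{j-1})&\ge r(x_{j-1})-u_i^2/2+p_i(\gamma_j+4\Delta),\\
\rho_hU_i(x_j)&=r(x_j)-u_i^2/2+p_i\gamma_j.
\end{align*}
Subtracting gives $(\rho_h+4)u_i\le(\rho_h+4)p_i\le(r(x_j)-r(x_{j-1}))/\Delta$. In the limit this reads $10\le r'(1)=8$, a contradiction.
\end{proof}

\section{Concluding remarks}

On regular meshes, the interpolant of a smooth equilibrium satisfies \eqref{scheme} up to $\OO(h+k)$. Our results show that this consistency does not ensure a nearby exact solution. For nonsingular scalar games with one steady state, the curvature of the value functions at that point decides the matter, apart from the borderline case $\max_iV_i''(x^*)=0$. In the plane, the Lipschitz bound expected in \cite{FGN} fails near equilibria that satisfy the coupling condition on unstructured meshes. On a uniform mesh, nearby discrete equilibria may not exist at all.

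Theorem \ref{unstructured} does not exclude convergence with unbounded $L_d$. Theorem \ref{uniform} covers one orientation of the diagonals for each sign of the spillovers, and it does not decide the case of a given unperturbed game. Mixed strategies and higher-order interpolation are not treated here.

\begin{thebibliography}{99}

\bibitem{Averboukh} Averboukh, Y., {\em Approximate public-signal correlated equilibria for nonzero-sum differential games}, arXiv:1712.02871.

\bibitem{Bardi} Bardi, M. \& Capuzzo-Dolcetta, I., {\em Optimal Control and Viscosity Solutions of Hamilton-Jacobi-Bellman Equations}, Birkh\"auser, Boston, 1997.

\bibitem{BS} Barles, G. \& Souganidis, P.E., {\em Convergence of approximation schemes for fully nonlinear second order equations}, Asymptotic Anal. 4, 1991, pp. 271--283.

\bibitem{Bressan} Bressan, A., {\em Noncooperative differential games}, Milan J. Math. 79, 2011, pp. 357--427.

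\bibitem{BP} Bressan, A. \& Priuli, F.S., {\em Infinite horizon noncooperative differential games}, J. Differential Equations 227, 2006, pp. 230--257.

\bibitem{BW} Bressan, A. \& Wang, Z., {\em On the stability of the best reply map for noncooperative differential games}, Anal. Appl. 10, 2012, pp. 113--132.

\bibitem{CCF} Cacace, S., Cristiani, E. \& Falcone, M., {\em Numerical approximation of Nash equilibria for a class of non-cooperative differential games}, arXiv:1109.3569.

\bibitem{Case} Case, J.H., {\em Economics and the Competitive Process}, New York University Press, New York, 1979.

\bibitem{FGN} De Frutos, J., Gat\'on, V. \& Novo, J., {\em On discrete approximations to infinite horizon differential games}, arXiv:2112.03153.

\bibitem{FM} De Frutos, J. \& Mart\'{\i}n-Herr\'an, G., {\em Spatial effects and strategic behavior in a multiregional transboundary pollution dynamic game}, J. Environ. Econom. Management 97, 2019, pp. 182--207.

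\bibitem{Dockner} Dockner, E., J{\o}rgensen, S., Van Long, N. \& Sorger, G., {\em Differential Games in Economics and Management Science}, Cambridge University Press, Cambridge, 2000.

\bibitem{DL} Dockner, E. \& Van Long, N., {\em International pollution control: cooperative versus noncooperative strategies}, J. Environ. Econom. Management 25, 1993, pp. 13--29.

\bibitem{HSY} Hunt, B.R., Sauer, T. \& Yorke, J.A., {\em Prevalence: a translation-invariant ``almost every'' on infinite-dimensional spaces}, Bull. Amer. Math. Soc. 27, 1992, pp. 217--238.

\bibitem{Kushner} Kushner, H.J., {\em Numerical approximations for nonzero-sum stochastic differential games}, SIAM J. Control Optim. 46, 2007, pp. 1942--1971.

\bibitem{Milnor} Milnor, J., {\em On the Betti numbers of real varieties}, Proc. Amer. Math. Soc. 15, 1964, pp. 275--280.

\bibitem{TM} Tsutsui, S. \& Mino, K., {\em Nonlinear strategies in dynamic duopolistic competition with sticky prices}, J. Econom. Theory 52, 1990, pp. 136--161.

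\bibitem{YC} Yomdin, Y. \& Comte, G., {\em Tame Geometry with Application in Smooth Analysis}, Lecture Notes in Mathematics 1834, Springer, Berlin, 2004.

\end{thebibliography}
\end{document}
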